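\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem*{Cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Ker}{\operatorname{Ker}}

\begin{document}
\title{A Transformation of Differential Games with Bounded Dynamics into a Game with Simple Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game of approach to an arbitrary closed set on a finite time interval, under closed state constraints, for a system in $\R^n$ with bounded continuous right-hand side. We transform it exactly into a problem of approach ``at the moment'' for one fixed system with simple motions in $\R^{n+3}$. The original dynamics enters only through a smooth hypersurface in the new state space, which does not depend on the target. Systems of the same form represent exactly the continuous Perron solutions of second order equations on bounded domains.
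\end{abstract}

\section{Introduction}
This paper concerns normal forms of differential games. By the alternative theorem of N.N.~Krasovskii and A.I.~Subbotin \cite{KS}, solving an approach problem amounts to finding its maximal stable bridge. The most elementary problems have a fixed terminal moment and \emph{simple motions}, that is, velocities that do not depend on the position. Under convexity assumptions they are solved by the formulas of B.N.~Pshenichnyi and E.~Hopf (see \cite{Pshen}, \cite{BE}, \cite{Subb}). Exact constructions for some nonconvex problems in the plane were found by L.V.~Kamneva and V.S.~Patsko \cite{KP} and by L.G.~Shagalova \cite{Shag}.

Several transformations lead to a fixed terminal moment. I.M.~Mitchell, A.M.~Bayen and C.J.~Tomlin \cite{MBT} treated cylindrical targets by allowing a player to freeze the motion; see \cite{ML}, \cite{LT} for state constraints. Yu.~Averboukh \cite{Av}, whose paper is our starting point, treated targets that are controllability sets of an auxiliary system commuting with the original one. General moving targets can be handled by adding time to the state, or by a variational inequality \cite{FCTS}. In all these reductions the original dynamics remains a part of the new dynamics.

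We show that the dynamics can be removed too. Every approach problem in $\R^n$ with bounded continuous dynamics, closed target and closed state constraints is transformed into a problem ``at the moment'' for a system with simple motions that depends only on $n$. No commutation is assumed, and no limit is taken. The new state consists of the old position $(t,x)$ and two scalar variables. The target and the constraints enter the new terminal set as cylinders, and the dynamics enters as a hypersurface. For Lipschitz dynamics we give an explicit formula for a suitable hypersurface. Thus, once nonconvex terminal sets are admitted, the most elementary class of games contains all these approach problems.

Our second theorem goes beyond deterministic games. Systems of the same form represent the continuous Perron solutions of second order equations on bounded domains. This includes Dirichlet problems for Isaacs equations of stochastic games that have a continuous solution and satisfy the comparison principle. R.V.~Kohn and S.~Serfaty \cite{KoS} obtained such solutions as limits of values of deterministic games with vanishing step. Here a single deterministic game of finite duration gives the solution exactly.

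Two of our tools are borrowed. One is the switching and freezing of dynamics from \cite{MBT}, \cite{Av}, which we give to both players. The other is N.N.~Krasovskii's unification \cite{Kr}, in which the second player chooses a covector instead of a control. Obstacles have been used before to make simple dynamics simulate discrete machines \cite{RT}, \cite{LPR}, \cite{KKSTT}. Those works prove hardness or undecidability. We know of no earlier exact reduction of general differential games to simple motions.

\section{Definitions and Preliminaries}
We write $|\cdot|$ for the maximum norm and use it for all distances and Lipschitz constants. Further, $|\cdot|_1$ is the dual norm, $B_n=[-1,1]^n$, and $r^+=\max\{r,0\}$. Let $\vartheta>0$ and $\Pi=[0,\vartheta]\times\R^n$. Positions are denoted by $y=(t,x)$.

Consider the conflict controlled system
\begin{equation}\label{sys}
\dot x=f(t,x,u,v),\qquad (t,x)\in\Pi,\quad u\in P,\quad v\in Q.
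\end{equation}
We assume throughout that $P$ and $Q$ are compact, $f$ is continuous, and $|f|\le1$. Any bounded $f$ satisfies the last condition after a rescaling of $x$. If $f$ has sublinear growth, as in \cite{Av}, and the initial positions lie in a bounded set, one first cuts $f$ off outside a large ball. We extend $f$ to all $t\in\R$ by its values at $t=0$ and $t=\vartheta$. The Hamiltonian
$$H(y,p)=\max_{v\in Q}\min_{u\in P}\langle p,f(y,u,v)\rangle$$
is continuous, $H(y,0)=0$, and $|H(y,p)-H(y,p')|\le|p-p'|_1$.

Let $M\subset N\subset\Pi$ be closed sets. The first player, who chooses $u$, wants to reach $M$ without leaving $N$. A closed set $W$ with $M\subset W\subset N$ is a \emph{$u$-stable bridge}, or briefly a \emph{bridge}, if for each $y\in W$ and $v\in Q$ some solution of
$$\dot x\in\co f(t,x,P,v)$$
starts at $y$, reaches $M$, and stays in $W$ until then. By compactness of the set of solutions, the closure of the union of all bridges is a bridge. We call it the \emph{solvability set} and denote it by $\W$. If $f$ is locally Lipschitz in $x$, then $\W$ is the set of positions from which the first player wins with a counterstrategy, and extremal shift to $\W$ provides one \cite{KS}. The problem \emph{at the moment} with terminal set $F$ is the case $M=\{\vartheta\}\times F$, $N=\Pi$.

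A vector $\omega$ is a \emph{proximal normal} to $W$ at $y\in W$ if, for some $C$,
$$\langle\omega,y'-y\rangle\le C|y'-y|^2\qquad\forall y'\in W.$$
We use the weak invariance theorem \cite[Ch.~4, Theorem~2.10]{CLSW}. Let $\Gamma$ be a bounded upper semicontinuous map with nonempty convex compact values, and let $W$ be closed. Then the following conditions are equivalent:
\begin{itemize}
\item from each point of $W$ there starts a solution of $\dot y\in\Gamma(y)$ that stays in $W$ forever;
\item $\min_{w\in\Gamma(y)}\langle\omega,w\rangle\le0$ for each $y\in W$ and each proximal normal $\omega$ at $y$.
\end{itemize}

We also need second order stability. As in \cite{HL}, an equation is regarded as a closed set of jets. Let $\mathbb S^n$ be the space of symmetric matrices. A \emph{second order condition} is a closed set $\E\subset B_n\times\R^n\times\mathbb S^n$ that is invariant under the maps $(x,p,X)\mapsto(x,\lambda p,\lambda X)$, $\lambda>0$. A closed set $D\subset B_n$ is \emph{$\E$-stable} if
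$$(x,\nabla\varphi(x),\nabla^2\varphi)\in\E$$
whenever the restriction to $D$ of a polynomial $\varphi$ of degree at most two has a local maximum at $x$. Every closed $K\subset B_n$ has a largest $\E$-stable subset (see Lemma \ref{lm_moves}). We call it the \emph{kernel} and denote it by $\Ker(\E,K)$.

\section{Main results}
Let $\Sigma(d,m)$ be the following system with state $z=(t,x,b,c)\in\R\times\R^d\times\R^m\times\R$. Its time is $\tau\in[0,T]$, and primes in (\ref{univ}) and (\ref{adv}) denote derivatives in $\tau$:
\begin{equation}\label{univ}
\begin{aligned}
t'&=\mu\nu, & b'&=(1-\mu)v,\\
x'&=\mu\nu u,\qquad & c'&=\mu\Bigl(1-\nu\,\frac{1-w}{2}\Bigr)+(1-\mu)|v|\,w.
\end{aligned}
\end{equation}
The first player chooses $\nu\in[0,1]$, $u\in B_d$ and $w\in[-1,1]$. The second player chooses $\mu\in\{0,1\}$ and $v\in B_m$. The right-hand side depends neither on $\tau$ nor on $z$.

It is convenient to speak of two kinds of commands of the second player. Under the command \emph{advance} ($\mu=1$) the available velocities are
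\begin{equation}\label{adv}
0\le t'\le1,\qquad |x'|\le t',\qquad b'=0,\qquad 1-t'\le c'\le1.
\end{equation}
Under the command \emph{adjust} ($\mu=0$) the variables $t$ and $x$ are frozen, $b$ moves with velocity $v$, and the first player moves $c$ with speed at most $|v|$. All these velocity sets are convex.

For a closed set $F$ of states, $\W^*$ denotes the solvability set of the problem of approach to $F$ at the moment $T$ for system (\ref{univ}). Its elements are written as $(\tau;z)$.

Fix a smooth function $\beta:\R\to[0,1]$ with support in $(3/4,5/4)$ and Lipschitz constant at most $5$, such that $\beta(1)=1$.

\begin{Th}\label{th1}
Let $f$ be continuous and $|f|\le1$. There is a Lipschitz function $\Psi:\Pi\times\R\to\R$ with $\Psi(y,0)=0$, depending only on system {\rm(\ref{sys})}, for which the following statements hold.
\begin{enumerate}
\item Let $M\subset N\subset\Pi$ be any closed sets. Consider the system $\Sigma(n,1)$ in $\R^{n+3}$ with the terminal set
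\begin{equation}\label{F}
F=(M\times\R^2)\cup\{(y,b,c):y\in N,\ c=\Psi(y,b)\}.
\end{equation}
A position $(\tau;y,b,c)$ with $T-\tau>\vartheta-t+|b|$ belongs to $\W^*$ if and only if $(y,b,c)\in F$ and $y\in\W$. In particular, for every $T>\vartheta$,
$$\W=\{y:(0;y,0,0)\in\W^*\}.$$
\item One can choose $\Psi$ of class $C^\infty$, and uniformly as small as desired together with its derivatives up to any prescribed order.
\item Suppose that $H(\cdot,p)$ is $L$-Lipschitz for all $p\in B_n$. Let $(s_j,p_j)$ be any dense sequence in $[0,\vartheta]\times B_n$. Then statement 1 also holds with
$$\Psi(y,b)=\frac1{8+2n+3L\vartheta}\sum_{j\ge1}2^{-j}\beta(2^jb)\arctan\psi_j(y),$$
where
\begin{equation}\label{expl}
\psi_j(t,x)=\langle p_j,x\rangle-(t-s_j)H(t,x,p_j)+L(t-s_j)|t-s_j|.
\end{equation}
\item Every system $\Sigma(d,m)$ satisfies the Isaacs condition. It has the same solvability sets as a system $dz/d\tau=u^*+v^*$, $u^*\in P^*$, $v^*\in Q^*$, where the convex polytopes $P^*$ and $Q^*$ depend only on $d$ and $m$.
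\end{enumerate}
\end{Th}

Theorem \ref{th1} is proved at the end of Section 4. The idea is as follows. The second player can freeze the motion, so the terminal set acts as a state constraint. By moving $b$ he selects a function $\Psi(\cdot,b)$. Under the command advance $c$ cannot decrease, so the first player has to keep this function nondecreasing. A suitable sequence of such obligations is equivalent to obeying the original dynamics. The corresponding values of $b$ accumulate at zero, so the selection takes arbitrarily little time.

It is essential that $\Psi$ does not depend on $M$ and $N$: the set (\ref{F}) is written down without solving the game. The Hamiltonian of (\ref{univ}) is
\begin{equation}\label{Hstar}
H^*=\max\{0,\ |p_b|_1-|p_c|,\ h^*\},\qquad h^*=\min\{p_c,\ p_t-|p_x|_1+\min\{p_c,0\}\}.
\end{equation}
For nonempty $F$, the set $\W^*$ is the zero set of the minimax (viscosity) solution of $U_\tau+H^*(\nabla U)=0$, $U(T,\cdot)=\dist(\cdot,F)$; see \cite{Subb}. So this one equation with constant coefficients determines all the sets $\W$.

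The transformation has limitations. Unlike the one in \cite{Av}, it raises the dimension, and we do not claim that it preserves the individual programmed iterations. By statement 2 the new problem is very sensitive to its terminal set, so we claim no numerical advantage either. We do not know whether one of the variables $b$, $c$ can be dropped.

We give two examples. First let (\ref{sys}) be a Lipschitz equation $\dot x=f(t,x)$ without controls. Then (\ref{expl}) is a linear functional of the Euler step $x-(t-s_j)f(t,x)$ plus a quadratic correction. If $M$ is one point and $N=\Pi$, the section of $\W^*$ in statement 1 is the integral curve ending at this point.

Next let $f$ be locally Lipschitz in $x$, and let the first player minimize a continuous payoff $\sigma(x(\vartheta))$. Add a coordinate $r$ with $\dot r=0$, impose no state constraints, and take $M=\{(\vartheta,x,r):r\ge\sigma(x)\}$. The section of $\W^*$ is then the epigraph of the value function. One hypersurface serves all payoffs $\sigma$.

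We turn to second order conditions. Here we use $d=n+1$ and write $\xi$ for the component $x$ of the state of (\ref{univ}). For $K\subset B_n$ put
$$\widehat K=\{r(1,x):r\ge0,\ x\in K\}\cup\{0\}\subset\R^{n+1}.$$

\begin{Th}\label{th2}
Let $\E$ be a second order condition and $T=12$. Let $m=1$ or $m=m_n$, where $m_n=(n+2)(n+3)/2$. There is a closed set $F_\E$ of states of $\Sigma(n+1,m)$ with the following property. For every closed $K\subset B_n$, the terminal set $F=F_\E\cap\{\xi\in\widehat K\}$ gives
$$\Ker(\E,K)=\{x\in\R^n:(0;\iota(x))\in\W^*\}.$$
Here $\iota$ is an affine embedding that depends only on $n$ and $m$. For $m=1$ the state space is $\R^{n+4}$. For $m=m_n$ the set $F_\E$ is semialgebraic whenever $\E$ is.
\end{Th}

The sets $F_\E$ are given by formulas (\ref{FE}) and (\ref{FE1}) in Section 5, where the theorem is proved.

Let $\Omega\subset B_{n-1}$ be open, let $g\le1$ be continuous on $\overline\Omega$, and let $\mathcal F$ be a continuous function. Consider the equation
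\begin{equation}\label{pde}
\mathcal F(x,V,\nabla V,\nabla^2V)=0\quad\text{in }\Omega.
\end{equation}
By its \emph{Perron solution below $g$} we mean the largest upper semicontinuous function $V\le g$ on $\overline\Omega$ that is a viscosity subsolution in $\Omega$ (see \cite{CIL}). For instance, if the comparison principle holds, a continuous viscosity solution $V$ is the Perron solution below any $g\ge V$ that has the same boundary values.

\begin{Cor}
Suppose that the Perron solution $V$ below $g$ exists, is continuous on $\overline\Omega$, and satisfies $V>-1$. Then
$$V(x)=\max\{r:(0;\iota(x,r))\in\W^*\},\qquad x\in\overline\Omega,$$
for either game of Theorem \ref{th2}, with $\E$ and $K$ given explicitly in terms of $\mathcal F$, $\Omega$ and $g$. If these data are semialgebraic and $m=m_n$, the terminal set is semialgebraic.
\end{Cor}

For a bounded domain, the normalizations of $\Omega$, $g$ and $V$ are achieved by rescaling.

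\section{Some Properties of Bridges and Test Functions}

\begin{Lm}\label{lm_normal}
A closed set $W$ with $M\subset W\subset N$ is a bridge if and only if
\begin{equation}\label{normal}
\lambda+H(y,p)\le0
\end{equation}
for each $y\in W\setminus M$ and each proximal normal $(\lambda,p)$ to $W$ at $y$.

Moreover, let $W$ be a bridge and let $a:\R^{1+n}\to\R^n$ be continuous. Then from each position in $W$ there starts a $1$-Lipschitz function $x(\cdot)$ that reaches $M$, stays in $W$ until then, and satisfies
\begin{equation}\label{unif}
\langle a(t,x(t)),\dot x(t)\rangle\ge H\bigl(t,x(t),a(t,x(t))\bigr)\quad\text{a.e.}
\end{equation}
\end{Lm}
\begin{proof}
This is a form of unification \cite{Kr}, \cite{Subb}; we include the argument. Let $\Gamma_0$ be an upper semicontinuous map with nonempty convex compact values in $\{1\}\times B_n$. Put $\Gamma=\Gamma_0$ outside $M$ and $\Gamma=\co(\Gamma_0\cup\{0\})$ on $M$. The map $\Gamma$ is upper semicontinuous because $M$ is closed. A solution of $\dot y\in\Gamma(y)$ that stays in $W$ forever has to reach $M$, since $t\le\vartheta$ on $W$. A solution that has reached $M$ may rest there. By the weak invariance theorem, $M$ can be reached within $W$ from every point of $W$ along $\Gamma_0$ if and only if
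$$\min_{w\in\Gamma_0(y)}\langle\omega,w\rangle\le0$$
for all proximal normals $\omega$ at all points $y\in W\setminus M$.

Taking $\Gamma_0(y)=\{1\}\times\co f(y,P,v)$ for each $v\in Q$, we get the first assertion. For the second, take
$$\Gamma_0(y)=\{1\}\times\{w\in B_n:\langle a(y),w\rangle\ge H(y,a(y))\}.$$
This map has closed graph and convex values. If $v$ attains the maximum in $H(y,a(y))$, then $\Gamma_0(y)\supset\{1\}\times f(y,P,v)$. Hence $\Gamma_0(y)$ is nonempty, and the minimum of $\langle(\lambda,p),\cdot\rangle$ over it is at most $\lambda+H(y,p)$. It remains to use (\ref{normal}).
\end{proof}

\begin{Lm}\label{lm_freeze}
Consider system {\rm(\ref{univ})} with a closed terminal set $F$.
\begin{enumerate}
\item If $(\tau;z)\in\W^*$, then $z\in F$ and $[\tau,T]\times\{z\}\subset\W^*$.
\item Let $(\tau;z)\in\W^*$. For any finite sequence of constant commands of total duration at most $T-\tau$, some motion from $(\tau;z)$ obeys them and stays in $\W^*$. Its state stays in $F$.
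\item Let $E\subset F$ be closed. Suppose that for each $z\in E$ and each constant command some motion from $z$ stays in $E$ forever. Then $[0,T]\times E\subset\W^*$.
\end{enumerate}
\end{Lm}
\begin{proof}
For $\mu=0$, $v=0$ the only motion is the constant one, so assertion 1 follows from the definition of a bridge. Assertion 2 follows by applying this definition repeatedly. In assertion 3, the set $([0,T]\times E)\cup(\{T\}\times F)$ is a bridge.
\end{proof}

We call Lipschitz functions $\psi_j:\Pi\to\R$, $j\ge1$, a \emph{test sequence} if they have two properties.
\begin{itemize}
\item[(T1)] For each $j$ there is a continuous $a_j:\R^{1+n}\to\R^n$ such that $\psi_j(t,x(t))$ is nondecreasing for every $1$-Lipschitz $x(\cdot)$ satisfying (\ref{unif}) with $a=a_j$.
\item[(T2)] For each $y=(t,x)\in\Pi$, $p\in B_n$ and $\eta>0$ there are $\kappa_0>0$ and infinitely many $j$ with the following property. If $\bar y=(\bar t,\bar x)\in\Pi$, $|\bar x-x|\le\bar t-t\le\kappa_0$ and $\psi_j(\bar y)\ge\psi_j(y)$, then
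$$\langle p,\bar x-x\rangle\ge(H(y,p)-\eta)(\bar t-t).$$
\end{itemize}

\begin{Lm}\label{lm_tests}
There is a test sequence of smooth functions, each of which has bounded derivatives of every positive order. Under the assumptions of statement 3 of Theorem \ref{th1}, the functions {\rm(\ref{expl})} also form a test sequence.
\end{Lm}
\begin{proof}
Fix a smooth $\chi:\R^{1+n}\to[0,1]$ that equals $1$ on $\frac12B_{1+n}$ and vanishes outside $B_{1+n}$. For rational $y_0=(t_0,x_0)$, $p_0\in B_n$, $h$ and $\delta\in(0,1)$ put
$$\psi(t,x)=\langle p_0,x\rangle+ht+(2n+1)\int_{t_0}^t\Bigl[1-\chi\Bigl(\frac{s-t_0}{\delta^2},\frac{x-x_0}{\delta}\Bigr)\Bigr]ds.$$
The derivatives of $\psi$ of positive order are bounded. We have $\psi_t\ge h$, and $\psi_t=h+2n+1$ outside the box $|t-t_0|\le\delta^2$, $|x-x_0|\le\delta$. The $x$-gradient of the integrand is $O(1/\delta)$ and vanishes for $|s-t_0|>\delta^2$. Hence $|\psi_x-p_0|_1\le C\delta$ everywhere, where $C$ depends only on $n$ and $\chi$.

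From this countable family retain the functions satisfying
\begin{equation}\label{ineq}
\psi_t+H(t,x,\psi_x)\ge0\quad\text{on }\Pi,
\end{equation}
and list each of them infinitely often. Property (T1) holds with $a=\psi_x$.

To verify (T2), choose rational $p_0\in B_n$ and $h$ such that
$$|p_0-p|_1<\eta/4,\qquad \eta/4<h+H(y,p)<3\eta/4.$$
Then $h+H(y,p_0)>0$ and $h>-n$. Take a small rational $\delta$ and a rational $y_0$ with $|y_0-y|<\delta^2/4$. Inside the box, (\ref{ineq}) holds by continuity of $H$. Outside the box it holds because $\psi_t\ge n+1\ge|\psi_x|_1$. So this $\psi$ is retained. Within the distance $\kappa_0=\delta^2/4$ of $y$ it equals $\langle p_0,x\rangle+ht$. Thus, for $\bar y$ as in (T2),
$$\langle p,\bar x-x\rangle\ge(-h-\eta/4)(\bar t-t)\ge(H(y,p)-\eta)(\bar t-t).$$

Now consider the functions (\ref{expl}). They are Lipschitz on $\Pi$ with constant $2n+3L\vartheta$. Along a $1$-Lipschitz $x(\cdot)$ the function $H(t,x(t),p_j)$ is $L$-Lipschitz. Therefore, almost everywhere,
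$$0\le\frac{d}{dt}\psi_j(t,x(t))-\bigl[\langle p_j,\dot x(t)\rangle-H(t,x(t),p_j)\bigr]\le3L|t-s_j|.$$
The left inequality gives (T1) with $a_j\equiv p_j$. Integrating the right one along the segment from $y$ to $\bar y$, we get
$$\psi_j(\bar y)-\psi_j(y)\le\langle p,\bar x-x\rangle-\bigl(H(y,p)-\eta_j\bigr)(\bar t-t),$$
where $\eta_j=2|p_j-p|_1+3L|t-s_j|+4L\kappa_0$. If $4L\kappa_0\le\eta/2$, then $\eta_j\le\eta$ for infinitely many $j$. This proves (T2).
\end{proof}

Given a test sequence with Lipschitz constants $L_j$, choose numbers $\varepsilon_j$ with $0<\varepsilon_j\le2^{-j}/(8+L_j)$ and put
\begin{equation}\label{Psi}
\Psi(y,b)=\sum_{j\ge1}\varepsilon_j\beta(2^jb)\arctan\psi_j(y).
\end{equation}
The functions $\beta(2^jb)$ have disjoint supports, and $5\pi/2<8$. Hence $\Psi$ is $1$-Lipschitz in $b$. It is also $1$-Lipschitz in $y$, and $\Psi(y,0)=0$. Finally, the function
\begin{equation}\label{peak}
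\Psi(\cdot,2^{-j})=\varepsilon_j\arctan\psi_j
\end{equation}
is $2^{-j}$-Lipschitz. In the next two lemmas the terminal set is (\ref{F}) with this $\Psi$.

\begin{Lm}\label{lm_suff}
If $(y,b,c)\in F$ and $y\in\W$, then $(\tau;y,b,c)\in\W^*$ for all $\tau\in[0,T]$.
\end{Lm}
\begin{proof}
We apply assertion 3 of Lemma \ref{lm_freeze} to the closed set $E=F\cap(\W\times\R^2)$. If $y\in M$, the choice $\nu=0$ keeps $y$ fixed under every command. So let $y\in\W\setminus M$ and $c=\Psi(y,b)$.

Under the command adjust, $y$ is fixed. The first player can preserve the equality $c=\Psi(y,b)$ because $\Psi$ is $1$-Lipschitz in $b$.

Under the command advance, $b$ is fixed, and $\Psi(\cdot,b)$ is a nonnegative multiple of $\arctan\psi_j$ for some $j$. Take $\nu=1$, follow the path given by Lemma \ref{lm_normal} for $W=\W$ and $a=a_j$, and keep $c=\Psi(y,b)$. By (T1) and the Lipschitz bound in $y$, the velocity of $c$ lies in $[0,1]$. So (\ref{adv}) holds. When $M$ is reached, switch to $\nu=0$.
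\end{proof}

\begin{Lm}\label{lm_nec}
Let $(\tau_0;y_*,b_*,c_*)\in\W^*$, $y_*=(t_*,x_*)$, and $T-\tau_0>\vartheta-t_*+|b_*|$. Then $y_*\in\W$.
\end{Lm}
\begin{proof}
By Lemma \ref{lm_freeze} we have $y_*\in N$, and we may assume that $y_*\notin M$. Adjust $b$ to zero at unit speed. The state stays in $F$, so $(\tau_*;y_*,0,0)\in\W^*$ for $\tau_*=\tau_0+|b_*|$. Choose $\varepsilon\in(0,1]$ such that the function
$$\Theta(t)=\tau_*+(1+\varepsilon)(t-t_*)$$
satisfies $\Theta(\vartheta)<T$. Put
$$D=M\cup\{y=(t,x)\in N:t\ge t_*,\ (\Theta(t);y,0,0)\in\W^*\}.$$
This set is closed and contains $y_*$. It suffices to verify (\ref{normal}) for $D$.

Let $y=(t,x)\in D\setminus M$, and let $(\lambda,p)$ be a proximal normal to $D$ at $y$. After scaling we have $p\in B_n$. Fix $\eta>0$ and take $\kappa_0$ from (T2). Let
$$0<\kappa<\min\bigl\{1,\ \kappa_0,\ \dist(y,M),\ (T-\Theta(\vartheta))/2\bigr\}.$$
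Among the indices given by (T2) choose $j$ with $2^{-j}\le\varepsilon\kappa/8$. Starting from $(\Theta(t);y,0,0)$, give three commands:
\begin{enumerate}
\item adjust $b$ from $0$ to $2^{-j}$ at unit speed;
\item advance for the time $\kappa$;
\item adjust $b$ back to $0$ at unit speed.
\end{enumerate}
Their total duration is $\kappa+2^{1-j}\le2\kappa$. By Lemma \ref{lm_freeze} some motion obeys them and stays in $\W^*$. Its component $y$ moves by at most $\kappa$, so it does not meet $M$. Hence this component stays in $N$, and $c=\Psi(y,b)$ along the whole motion. The final state is therefore $(\bar y,0,0)$ with $\bar y=(\bar t,\bar x)\in N$.

Put $\Delta=\bar t-t$. By (\ref{adv}) we have $|\bar x-x|\le\Delta\le\kappa$, and during the second command $c$ increases by at least $\kappa-\Delta$. Using (\ref{peak}), we get
$$0\le\kappa-\Delta\le\varepsilon_j\bigl(\arctan\psi_j(\bar y)-\arctan\psi_j(y)\bigr)\le2^{-j}\Delta.$$
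Thus $\psi_j(\bar y)\ge\psi_j(y)$ and $\kappa\le(1+\varepsilon/8)\Delta\le2\Delta$. In particular $\Delta>0$. The total duration satisfies
$$\kappa+2^{1-j}\le(1+\varepsilon/8)\Delta+\varepsilon\kappa/4\le(1+\varepsilon)\Delta.$$
So the motion ends no later than $\Theta(\bar t)$. Assertion 1 of Lemma \ref{lm_freeze} now gives $\bar y\in D$.

By (T2) and the definition of a proximal normal,
$$(\lambda+H(y,p)-\eta)\Delta\le\lambda\Delta+\langle p,\bar x-x\rangle\le C\Delta^2\le C\kappa\Delta.$$
We divide by $\Delta$, let $\kappa\to0$, and then let $\eta\to0$. This yields (\ref{normal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By Lemmas \ref{lm_freeze}, \ref{lm_suff} and \ref{lm_nec}, statement 1 holds for every function (\ref{Psi}) built from a test sequence. The test sequences of Lemma \ref{lm_tests} do not depend on $M$, $N$ or $T$.

For the smooth test sequence, each function $\beta(2^jb)\arctan\psi_j(y)$ is bounded together with each of its derivatives. Given $k$ and $\varepsilon>0$, choose $\varepsilon_j$ so small that the $j$-th term of (\ref{Psi}) has $C^{k+j}$-norm at most $2^{-j}\varepsilon$. This gives statement 2. The sequence (\ref{expl}) with $L_j=2n+3L\vartheta$ gives statement 3.

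To prove statement 4, fix a covector $(p_t,p_x,p_b,p_c)$. Take $u=-\operatorname{sign}p_x$ coordinatewise and $w=-\operatorname{sign}p_c$. Take $\nu=0$ if $h^*=p_c$, and $\nu=1$ otherwise. This control minimizes the product of the covector with the right-hand side of (\ref{univ}) for all $(\mu,v)$ at once. The Isaacs condition and formula (\ref{Hstar}) follow. Further,
$$H^*=(h^*-|p_c|)+\max\{|p_c|-h^*,\ |p_b|_1-h^*,\ |p_c|\}.$$
Both summands are piecewise linear and positively homogeneous. The first is concave and the second is convex. So they have the form $\min_{u^*\in P^*}\langle\cdot,u^*\rangle$ and $\max_{v^*\in Q^*}\langle\cdot,v^*\rangle$ for some convex polytopes $P^*$ and $Q^*$. By the first assertion of Lemma \ref{lm_normal}, which holds for any bounded dynamics after rescaling, systems with the same Hamiltonian have the same bridges.
\end{proof}

\section{Some Properties of Kernels}
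We first restate $\E$-stability as a game in discrete time. Let $l=(n+1)(n+2)/2$. We regard $q\in B_l$ as a triple $(\rho,p,X)\in\R\times\R^n\times\mathbb S^n$ and put
$$\varphi_q(x)=\langle p,x\rangle+\tfrac12\langle Xx,x\rangle.$$
Let $R$ be the set of triples $(x,q,\bar x)\in B_n\times B_l\times B_n$ such that $|\bar x-x|\le|\rho|$, $\varphi_q(\bar x)\ge\varphi_q(x)$, and
$$|\bar x-x|=|\rho|\quad\text{or}\quad(\bar x,\nabla\varphi_q(\bar x),X)\in\E.$$
The set $R$ is compact. Call $D\subset B_n$ \emph{$R$-invariant} if for all $x\in D$ and $q\in B_l$ there is $\bar x\in D$ with $(x,q,\bar x)\in R$.

\begin{Lm}\label{lm_moves}
A closed set is $\E$-stable if and only if it is $R$-invariant. For every closed $K\subset B_n$ the kernel $\Ker(\E,K)$ exists and contains every $R$-invariant subset of $K$.
\end{Lm}
\begin{proof}
Let $D$ be $\E$-stable, $x\in D$ and $q\in B_l$. Let $\bar x$ maximize $\varphi_q$ over the points of $D$ within the distance $|\rho|$ of $x$. If $|\bar x-x|<|\rho|$, then $\bar x$ is a point of local maximum on $D$. So in all cases $(x,q,\bar x)\in R$.

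Conversely, let $D$ be closed and $R$-invariant, and let a polynomial $\varphi$ of degree at most two have a local maximum on $D$ at $x$. Subtract from $\varphi$ the squared Euclidean distance to $x$ multiplied by $\delta>0$. The local maximum becomes strict. Up to an additive constant, a positive multiple of the new polynomial is $\varphi_q$ for some $q=(\rho,p,X)\in B_l$, and we may take $\rho>0$ as small as we like. For small $\rho$, the point $\bar x\in D$ given by invariance must be $x$. Hence $(x,\nabla\varphi_q(x),X)\in\E$. Removing the positive factor and letting $\delta\to0$, we get $(x,\nabla\varphi(x),\nabla^2\varphi)\in\E$.

Unions of $R$-invariant sets are $R$-invariant. So are their closures, since $R$ is compact. This proves the last assertion.
\end{proof}

System (\ref{univ}) will play the successive rounds of this game at the scales $1,\frac12,\frac14,\dots$, so that all rounds fit into a finite time. Define the closed cone
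$$\widehat R=\bigl\{\bigl(r(1,x),\ rq,\ \tfrac r2(1,\bar x)\bigr):r\ge0,\ (x,q,\bar x)\in R\bigr\}.$$
Note that $|r(1,x)|=r$ for $x\in B_n$ and $r\ge0$. Since $m_n=1+(n+1)+l$, we can write $b\in\R^{m_n}$ as $b=(s,\zeta,a)\in\R\times\R^{n+1}\times\R^l$. With the abbreviation $k=t-s$, put
\begin{align*}
g_+(t,\xi,b)&=\max\{|\xi-\zeta|,\ |a|-|\xi|\}+k^+,\\
g_-(t,\xi,b)&=\tfrac13\Bigl(\dist\bigl((\zeta,a,\xi),\widehat R\bigr)-(2|\zeta|-k)^+\Bigr)^+.
\end{align*}
These functions are continuous and nonnegative. Let $r>0$, $x\in B_n$, $q\in B_l$, $\xi=r(1,x)$ and $\bar b=(t,\xi,rq)$. Directly from the definitions,
\begin{equation}\label{start}
g_+(t,\xi,\bar b)=0,
\end{equation}
\begin{equation}\label{finish}
g_-(t+2r,\bar\xi,\bar b)=0\ \Longrightarrow\ \bar\xi=\tfrac r2(1,\bar x)\ \text{ with }(x,q,\bar x)\in R.
\end{equation}

\begin{Lm}\label{lm_potential}
Let $D$ be closed and $R$-invariant. There is a lower semicontinuous function $G$ on $\R\times\widehat D\times\R^{m_n}$ with the following properties.
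\begin{enumerate}
\item $g_-\le G\le g_+$, and both $G$ and $g_+$ are $2$-Lipschitz in $b$.
\item For each $(t,\xi,b)$ there is a $1$-Lipschitz curve $\gamma:[0,\infty)\to\widehat D$ with $\gamma(0)=\xi$ such that, for all $\sigma\ge0$,
$$G(t+\sigma,\gamma(\sigma),b)\le G(t,\xi,b),\qquad g_+(t+\sigma,\gamma(\sigma),b)\ge g_+(t,\xi,b).$$
\end{enumerate}
\end{Lm}
\begin{proof}
Join two points $\xi,\bar\xi\in\widehat D$ by a segment if they lie on a common ray from the origin, and by the broken line through the origin otherwise. This path lies in $\widehat D$. Its length $\ell(\xi,\bar\xi)$ is lower semicontinuous, and
$$|\xi-\bar\xi|\le\ell(\xi,\bar\xi)\le|\xi|+|\bar\xi|.$$
Put
\begin{equation}\label{G}
G(t,\xi,b)=\min\Bigl\{|(\zeta,a)-(\zeta_0,a_0)|+\bigl(\ell(\xi,\bar\xi)-(2|\zeta_0|-k^+)^+\bigr)^+\Bigr\},
\end{equation}
where the minimum is over all $(\zeta_0,a_0,\bar\xi)\in\widehat R$ with $\bar\xi\in\widehat D$. These triples form a closed set containing zero. The expression in braces is lower semicontinuous. It is coercive in the triple, locally uniformly in $(t,\xi,b)$, because $|\bar\xi|=|\zeta_0|/2$. Hence the minimum is attained and $G$ is lower semicontinuous. Each of the two summands in (\ref{G}) is $1$-Lipschitz in $b$, and the same is true of the two summands of $g_+$.

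To prove $G\le g_+$, take $\zeta_0=\xi$, and let $a_0$ be a point of $|\xi|B_l$ nearest to $a$. Invariance of $D$ gives $\bar\xi\in\widehat D$ with $(\zeta_0,a_0,\bar\xi)\in\widehat R$; for $\xi=0$ take $\bar\xi=0$. The first summand in (\ref{G}) equals $\max\{|\xi-\zeta|,|a|-|\xi|\}$. The second is at most $k^+$, since $\ell(\xi,\bar\xi)\le2|\xi|$.

Now let $(\zeta_0,a_0,\bar\xi)$ be a minimizing triple. Since $|\zeta_0|\le|\zeta|+G$, we have
\begin{align*}
\dist\bigl((\zeta,a,\xi),\widehat R\bigr)&\le|(\zeta,a)-(\zeta_0,a_0)|+\ell(\xi,\bar\xi)\\
&\le G+(2|\zeta_0|-k^+)^+\le3G+(2|\zeta|-k)^+.
\end{align*}
Hence $g_-\le G$.

It remains to construct $\gamma$. If $k<0$, let $\gamma$ rest for the time $-k$. This changes neither $G$ nor $g_+$, so we may assume that $k\ge0$. Let $\gamma$ go at unit speed along the path from $\xi$ to the minimizing $\bar\xi$ and then rest. For this fixed triple the first summand in (\ref{G}) is constant. The second equals
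$$\bigl((\ell(\xi,\bar\xi)-\sigma)^+-(2|\zeta_0|-k-\sigma)^+\bigr)^+,$$
which is nonincreasing in $\sigma$. This gives the inequality for $G$. The first summand of $g_+$ decreases by at most $\sigma$, while the second increases by $\sigma$. This gives the inequality for $g_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $D=\Ker(\E,K)$, and let $G$ be given by Lemma \ref{lm_potential}.

\emph{The case $m=m_n$.} Put
\begin{equation}\label{FE}
F_\E=\{(t,\xi,b,c):g_-(t,\xi,b)\le-2c\le g_+(t,\xi,b)\}.
\end{equation}
If $\E$ is semialgebraic, so is $F_\E$, by the Tarski--Seidenberg theorem. Let $\iota(x)$ be the state with $\xi=\zeta=(1,x)$ and all other coordinates zero.

Consider the closed set
$$E=\{(t,\xi,b,c):\xi\in\widehat D,\ G\le-2c\le g_+\}\subset F.$$
It contains $\iota(x)$ for $x\in D$, since $0\le G\le g_+=0$ there. Under the command advance, the first player stays in $E$ by taking $\nu=1$, keeping $c$ constant, and following the curve $\gamma$. Under the command adjust, he lets $-2c$ be the point of the current interval $[G,g_+]$ nearest to the initial value of $-2c$. The endpoints of this interval move with speed at most $2|v|$, so $c$ moves with speed at most $|v|$. By Lemma \ref{lm_freeze}, $(0;\iota(x))\in\W^*$ for all $x\in D$.

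Conversely, let $D'$ be the set of $x\in K$ for which there are $r>0$ and a position $(\tau;t,\xi,b,c)\in\W^*$ with
\begin{equation}\label{round}
\xi=r(1,x),\quad |t-s|\le4r,\quad |\zeta|\le2r,\quad |a|\le2r,\quad T-\tau\ge12r.
\end{equation}
If $(0;\iota(x))\in\W^*$, then $(1,x)\in\widehat K$, and so $x\in D'$ with $r=1$. By Lemma \ref{lm_moves} it suffices to show that $D'$ is $R$-invariant.

Take a position in $\W^*$ satisfying (\ref{round}), and let $q\in B_l$. The point $\bar b=(t,\xi,rq)$ lies within the distance $4r$ of $b$. Adjust $b$ to $\bar b$ in the time $4r$, and then advance for the time $2r$. Consider a motion that obeys these commands and stays in $\W^*$. After the first command $c=0$, by (\ref{start}). Since $c\le0$ on $F$, inequalities (\ref{adv}) show that during the second command $c$ stays zero and $t$ increases by exactly $2r$. So the final value $\bar\xi$ satisfies $g_-(t+2r,\bar\xi,\bar b)=0$. By (\ref{finish}), $\bar\xi=\frac r2(1,\bar x)$ with $(x,q,\bar x)\in R$. Also $\bar x\in K$, because $\bar\xi\in\widehat K$. The final position satisfies (\ref{round}) with $r/2$ and $\bar x$ in place of $r$ and $x$. Thus $\bar x\in D'$.

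\emph{The case $m=1$.} Let $b_1,b_2,\dots$ be a dense sequence in $\R^{m_n}$, and let $\varepsilon_j=2^{-j}/8$. If $g$ is one of the functions $g_-$, $G$, $g_+$, put
$$g^\sharp(t,\xi,b)=\sum_{j\ge1}\varepsilon_j\beta(2^jb)\arctan g(t,\xi,b_j),\qquad b\in\R.$$
These three functions are $1$-Lipschitz in $b$ and vanish at $b=0$. The functions $g_\pm^\sharp$ are continuous, $G^\sharp$ is lower semicontinuous, and $g_-^\sharp\le G^\sharp\le g_+^\sharp$ for $\xi\in\widehat D$. Put
\begin{equation}\label{FE1}
F_\E=\{(t,\xi,b,c):g_-^\sharp\le-c\le g_+^\sharp\},\qquad\iota(x)=(0,(1,x),0,0).
\end{equation}
The first player can stay in the closed set $\{\xi\in\widehat D,\ G^\sharp\le-c\le g_+^\sharp\}\subset F$ as before. Under the command adjust he uses the nearest point rule. Under the command advance he follows the curve $\gamma$ for $(t,\xi,b_j)$, where $j$ is the only index with $\beta(2^jb)\ne0$, or any index if there is none. Hence $(0;\iota(x))\in\W^*$ for $x\in D$.

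Conversely, let $D'$ be the set of $x\in K$ such that $(\tau;t,r(1,x),0,0)\in\W^*$ for some $t$, $r>0$ and $\tau\le T-12r$. Again it suffices to show that $D'$ is $R$-invariant. Take such a position, put $\xi=r(1,x)$, and let $q\in B_l$. Let $j\to\infty$ along a subsequence for which $b_j\to\bar b=(t,\xi,rq)$. By (\ref{start}), $\eta_j=g_+(t,\xi,b_j)\to0$.

For large $j$, adjust $b$ to $2^{-j}$ at unit speed, advance for the time $2r$, and adjust $b$ back to zero at unit speed. Some motion obeys these commands within $\W^*$. It ends at a position $(\tau+2r+2^{1-j};t_j,\xi_j,0,0)$ with $|\xi_j-\xi|\le2r$. At the start of the second command $-c\le\varepsilon_j\eta_j$. During this command $-c$ is nonincreasing and nonnegative. By (\ref{adv}) and (\ref{FE1}),
$$0\le t+2r-t_j\le\varepsilon_j\eta_j,\qquad\arctan g_-(t_j,\xi_j,b_j)\le\eta_j.$$
Pass to a subsequence with $\xi_j\to\bar\xi$. Since $\W^*$ is closed, it contains the position $(\tau+2r;t+2r,\bar\xi,0,0)$. Moreover, $g_-(t+2r,\bar\xi,\bar b)=0$. By (\ref{finish}), $\bar\xi=\frac r2(1,\bar x)$ with $(x,q,\bar x)\in R$. Finally, $\bar\xi\in\widehat K$ and $\tau+2r\le T-6r$, so $\bar x\in D'$.
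\end{proof}

\begin{proof}[Proof of the Corollary]
Write points of $\R^n$ as $(x,r)$ and covectors as $(p,\lambda)$, where $x,p\in\R^{n-1}$. Put
$$K=\{(x,r):x\in\overline\Omega,\ -1\le r\le g(x)\}.$$
For $\lambda>0$ let $J:\R^{n-1}\to\R^n$ be the map $Je=(e,-\langle p,e\rangle/\lambda)$. Let $\E$ consist of all jets $((x,r),(p,\lambda),X)$ over $B_n$ except those for which
$$x\in\Omega,\quad r>-1,\quad\lambda>0,\quad\mathcal F\bigl(x,r,-p/\lambda,-J^{\top}XJ/\lambda\bigr)>0.$$
This is a second order condition. The sets $\E$ and $K$ are semialgebraic if the data are. By Theorem \ref{th2} it suffices to prove that $\Ker(\E,K)$ equals
$$D=\{(x,r):x\in\overline\Omega,\ -1\le r\le V(x)\}.$$

Let a polynomial $\varphi$ of degree at most two have a local maximum on $D$ at $(x_0,r_0)$, with gradient $(p,\lambda)$ and Hessian $X$ there. Suppose that $x_0\in\Omega$, $r_0>-1$ and $\lambda>0$. Then $r_0=V(x_0)$. Near this point the level set of $\varphi$ is the graph of a smooth function $\chi$ with
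$$\nabla\chi(x_0)=-p/\lambda,\qquad\nabla^2\chi(x_0)=-J^\top XJ/\lambda.$$
Since $V$ is continuous, $V\le\chi$ near $x_0$. The subsolution inequality shows that the jet of $\varphi$ lies in $\E$. Thus $D$ is $\E$-stable, and $D\subset\Ker(\E,K)$.

Now put $\overline V(x)=\max\{r:(x,r)\in\Ker(\E,K)\}$. This function is upper semicontinuous, and $-1<V\le\overline V\le g$. Let $\overline V-\chi$ have a local maximum at $x_0\in\Omega$, where $\chi$ is a polynomial of degree at most two. Then $r-\chi(x)$ has a local maximum on the kernel at $(x_0,\overline V(x_0))$. By $\E$-stability,
$$\mathcal F\bigl(x_0,\overline V(x_0),\nabla\chi(x_0),\nabla^2\chi\bigr)\le0.$$
Since $\mathcal F$ is continuous, such test functions suffice, so $\overline V$ is a viscosity subsolution. Hence $\overline V\le V$, and $\Ker(\E,K)\subset D$.
\end{proof}

\end{document}
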